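# Exact Local Sparsity and Its Failure for the Functional SCAD Estimator in Functional Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** The functional SCAD penalty is meant to make a spline estimator vanish on subintervals, but the algorithms that implement it set small coefficients to zero by hand. We ask whether the minimizer itself vanishes. With a curvature penalty of weight $\gamma$ and $M$ knot intervals, the answer depends on $\rho=\gamma M^3$. If $\rho$ is below a constant, a global minimizer is exactly zero on every knot interval where it is small. For quartic splines and $\rho\ge 1/48$ the opposite holds: once the penalty dominates the score, every local minimizer, away from the ends of the domain, is either identically zero or has only finitely many zeros. For the cubic criterion used in practice, global minimizers lose their null intervals on an explicit range of $\rho$. Consequently, a uniformly consistent estimator can recover the whole null region or none of it, according to a constant factor in $\gamma$.

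*Keywords:* B-spline basis, cardinal spline, null region, smoothly clipped absolute deviation.

## 1 Introduction

We consider the functional linear model
$$Y_i=\mu+\int_0^1X_i(t)\beta(t)\,dt+\varepsilon_i,\qquad i=1,\dots,n. \tag{1}$$
The $X_i$ are independent copies of a process $X$. The errors are i.i.d., centered, of finite variance, and independent of the $X_i$. The covariate has no effect on the null region $N(\beta)=\{t:\beta(t)=0\}$, and a locally sparse estimator reports this region by vanishing on it.

Penalized splines (Cardot, Ferraty and Sarda, 2003) do not vanish on intervals. James, Wang and Zhu (2009) and Zhou, Wang and Wang (2013) obtained zeros by penalizing values on a grid or groups of coefficients. Lin, Cao, Wang and Wang (2015) instead integrated the SCAD function of Fan and Li (2001) along the curve. Their SLoS estimator combines this functional SCAD (fSCAD) penalty with a roughness penalty. They state that it vanishes on the null region with probability tending to one, and they regard the number of knots as a minor choice.

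The construction has been carried to other models, with similar statements, by Zhong, Zhang and Zhang (2022) and, for a related penalty, by Liang, Zhang and Ma (2023). All three algorithms set small coefficients to zero manually. This step is explained as a matter of numerical stability, or of stopping after finitely many iterations. Centofanti et al. (2020) prove sign consistency for an integrated lasso, which they compute through a penalty on the coefficients.

We ask whether the manual step only finishes the work of the penalty. *Is the exact minimizer zero on the null region?* We have not found this question in the literature. The theory of overlapping group penalties (Jenatton, Audibert and Bach, 2011) describes which zero patterns are possible. It does not say whether they occur when adjacent groups are tied together by the smoothness of a spline.

We show that the answer is yes on coarse knots, for every degree. It is no for quartic splines on all finer knots, whichever local minimizer is chosen. For that degree the change occurs at $M\asymp\gamma^{-1/3}$. The answer is also no for the cubic criterion that is actually computed, on an explicit range of $\gamma M^3$. These three results are deterministic and need no eigenvalue condition on the design.

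The positive result is a spline version of the lower bounds for nonzero entries under nonconvex penalties (Nikolova, 2005; Chen, Xu and Ye, 2010). The closest precedent for the negative results is the persistence of Gibbs oscillations in $L^1$ finite element approximation (Houston, Roggendorf and van der Zee, 2022). Our quartic proof compares the $L^1$ mass of a spline inside and outside a set, a standard device in $L^1$ approximation (Benyamini, Kroó and Pinkus, 2012), and uses the cardinal splines of Schoenberg (1973). The cubic proof borrows the blow-up method for free boundaries (Alt and Caffarelli, 1981).

Section 2 sets up the criterion and explains the obstruction. Section 3 states the results, and Section 4 concludes. All proofs are in the Appendix.

## 2 Methodology

### 2.1 Two Forms of the Functional SCAD

Let $\mathcal S_{dM}$ be the space of splines of degree $d$ on $[0,1]$ with simple knots $j/M$. We call a knot interval a *cell*. The basis $\{B_k\}$ consists of the uniform B-splines, restricted to $[0,1]$.

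The SCAD function is $p_\lambda(y)=\lambda^2p(y/\lambda)$, where
$$p(0)=0,\qquad p'(y)=\min\{1,(a-y)_+/(a-1)\},\qquad a>2 .$$
Its maximum $p_\infty=(a+1)/2$ is attained for $y\ge a$. Lin et al. define their estimator with the *integral penalty* and compute it with the *cell penalty*. These are, respectively,
$$P(b)=M\int_0^1p_\lambda(|b|),\qquad P(b)=\sum_{j=0}^{M-1}p_\lambda\Big(\Big\{M\int_{j/M}^{(j+1)/M}b^2\Big\}^{1/2}\Big).$$

### 2.2 The SLoS Criterion and Its Score

Put $\tilde X_i=X_i-\bar X$ and $e_i(b)=Y_i-\bar Y-\int\tilde X_ib$. After the intercept is profiled out, the criterion is
$$Q(b)=\frac1n\sum_ie_i(b)^2+\gamma\|b^{(m)}\|_2^2+P(b),\qquad b\in\mathcal S_{dM},$$
with $1\le m\le d$. We call $b$ *stationary* if all one-sided directional derivatives of $Q$ at $b$ are nonnegative. Every local minimizer is stationary.

Let $s_Y^2=n^{-1}\sum_i(Y_i-\bar Y)^2$ and $s_X^2=\sup_tn^{-1}\sum_i\tilde X_i(t)^2$. The size of the score relative to the penalty is
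$$\Theta(b)=\frac{2}{n\lambda}\max_k\Big|\sum_ie_i(b)\int\tilde X_iB_k\Big|.$$
Arguments for selection consistency usually work by making $\Theta$ small. At every stationary point,
$$\Theta(b)\le \frac{2s_Xs_Y}{M\lambda}. \tag{2}$$
Indeed, neither penalty increases in the direction $-b$, so the residuals and the fitted values have a nonnegative inner product. Hence $n^{-1}\sum e_i^2\le s_Y^2$. Then (2) follows from the Cauchy–Schwarz inequality and $\int B_k\le1/M$.

### 2.3 The Criterion in Knot Units

Write $u(x)=b(x/M)/\lambda=\sum_k\alpha_kB_k(x)$, where the B-splines now have integer knots. Let $I_j=[j,j+1]$, and let $\|\cdot\|_j$ and $\langle\cdot,\cdot\rangle_j$ refer to $L^2(I_j)$. Then $Q/\lambda^2=\ell+F$, where $\ell$ is the rescaled loss and
$$F(u)=\rho\int(u^{(m)})^2+\sum_jP_j(u),\qquad \rho=\gamma M^{2m-1}.$$
Here $P_j(u)$ is $\int_{I_j}p(|u|)$ or $p(\|u\|_j)$. Note that $\lambda$ does not appear in $F$.

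For a spline $v$, let $|v|_1$ be the sum of the absolute values of its coefficients. Then
$$\ell(u+v)\le\ell(u)+\Theta|v|_1+(s_X/M)^2|v|_1^2. \tag{3}$$

As a benchmark, suppose that the penalty were the ordinary SCAD $\sum_kp(|\alpha_k|)$. At a stationary point with $0<|\alpha_k|\le1$ we would have
$$1\le\Theta+2\rho\Big|\int u^{(m)}B_k^{(m)}\Big|.$$
So for $\Theta\le1/2$, the coefficient $\alpha_k$ would vanish as soon as $|u|\le c/(1+\rho)$ on the support of $B_k$. Small would imply zero.

The fSCAD behaves differently at an *edge*, that is, a knot between a cell where $u\equiv0$ and a cell where $u\not\equiv0$. At an edge placed at $0$, smoothness forces $u$ to be a multiple of $x^d$ on the nonzero cell, so it has one sign there. Subtracting a suitable spline then saves more penalty on this cell than it costs on all the others, including those where $u$ was zero. An edge can survive only if the loss, the roughness penalty or the flat part of SCAD cancels this saving. The theorems below examine when they can.

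## 3 Theoretical Properties

The first theorem shows that small does imply zero on coarse knots.

**Theorem 1.** *There is $c_0=c_0(d,m,a)>0$ such that, for either penalty, if $\rho+s_X^2/M\le c_0$, then every global minimizer $\hat\beta$ vanishes identically on each cell on which $|\hat\beta|\le\lambda$.*

From now on $m=2$, so that $\rho=\gamma M^3$. Let $D_L=[L/M,\,1-L/M]$.

**Theorem 2.** *There are an absolute integer $L$ and an absolute constant $c_1>0$ with the following property. Take $d=4$, the integral penalty and $\rho\ge1/48$. Let $\hat\beta$ be a stationary point with $\Theta(\hat\beta)\le1/60$. Then on $D_L$, either $\hat\beta\equiv0$ or $\hat\beta$ has finitely many zeros. Moreover, $\hat\beta$ changes sign in every cell of $D_L$ on which $0<\sup|\hat\beta|\le c_1\lambda/\rho$.*

By (2), the theorem applies to all local minimizers at once when $M\lambda\ge120s_Xs_Y$. In this range, increasing $\lambda$ can erase the whole estimate on $D_L$, but it cannot erase a part of it.

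The next theorem concerns the choices made in the computations of Lin et al.

**Theorem 3.** *There is an absolute integer $L$ with the following property. Take $d=3$, $a=3.7$, the cell penalty and $0.0003\le\rho\le0.001$. Let $\hat\beta$ be a global minimizer with $\Theta(\hat\beta)+s_X/M\le1/L$. Then either $\hat\beta\equiv0$ on $D_L$, or $\hat\beta$ does not vanish on any $L$ consecutive cells of $D_L$.*

These failures occur for estimators that are otherwise well behaved. To show this we use the following conditions, in which $|A|$ denotes Lebesgue measure.

- **(C1)** $\sup_t|X(t)|$ is bounded by a constant, and the covariance operator $\Gamma$ of $X$ is injective.
- **(C2)** $\beta$ lies in the Sobolev space $H^2[0,1]$, $\beta\not\equiv0$, and the boundary of $N(\beta)$ has measure zero.
- **(C3)** $M\lambda^2/\gamma$ is bounded away from $0$ and $\infty$.
- **(C4)** $\gamma\to0$, $M/(n\gamma)\to0$, and $\gamma M^4$ is bounded away from $0$.

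Condition (C3) gives the two penalties the same order of magnitude.

**Theorem 4.** *Assume (C1)–(C4), with $d\ge2$ and either penalty. A global minimizer $\hat\beta$ exists with probability tending to one. In probability,*
$$\|\hat\beta-\beta\|_\infty\to0,\qquad\Theta(\hat\beta)\to0,\qquad\big|\{|\hat\beta|\le\lambda\}\,\triangle\,N(\beta)\big|\to0 .$$
*The exact zero set behaves as follows.*

*(i) If $\rho\le c_0/2$, then $|N(\hat\beta)\triangle N(\beta)|\to0$ in probability.*

*(ii) If $d=4$, the penalty is the integral one and $\rho\ge1/48$, then $|N(\hat\beta)|\le2L/M$ with probability tending to one. If $\rho$ is also bounded, then $\hat\beta$ has at least $\{|N(\beta)|-o_P(1)\}M$ sign changes.*

*(iii) If $d=3$, $a=3.7$, the penalty is the cell one and $0.0003\le\rho\le0.001$, then $|N(\hat\beta)|\to0$ in probability.*

For example, take $M\asymp n^{1/5}$, $\lambda=M^{-2}$ and $\gamma=\rho M^{-3}$ with $\rho$ fixed. Changing only the constant $\rho$ moves the recovered fraction of the null region from one to zero.

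This example satisfies condition (C4) of Lin et al. (2015). We do not impose their condition (C3). For a nonzero Lipschitz $\beta$ that has a zero, the set $\{\lambda<|\beta|<a\lambda\}$ has measure at least $c\lambda$, so that condition forces $\lambda=o(M^{-3}n^{-2})$. Our results concern a penalty strong enough to dominate the noise.

## 4 Concluding Remarks

The number of knots decides whether the fSCAD produces zeros. In cases (ii) and (iii) of Theorem 4 the minimizer is small on almost all of the null region, so a numerical cutoff can still return a sensible answer. The reported zeros are then created by the cutoff, which should be treated as part of the estimator. Penalizing the coefficients avoids the obstruction, as Section 2.3 shows.

The proof of Theorem 2 uses the loss only through its gradient. It therefore holds for any differentiable loss, with $\Theta$ defined accordingly, and for each coefficient function in a model with several functional regressors.

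Some cases remain open. We have not settled cubic splines with $\rho>0.001$. We have no negative result for the cubic integral penalty, the quartic cell penalty, or other degrees. The endpoints in Theorem 3 are not optimized.

## Appendix: Proofs

We work in knot units, except in A.4. The constants $c,C$ may change from line to line. Decimals are rounded values of explicit algebraic numbers, and the inequalities allow for the rounding.

### A.1 Proof of Theorem 1

Put $\epsilon^2=\rho+s_X^2/M$ and $H=\ell+\rho\int(u^{(m)})^2$. The second-order term of the quadratic $H$ in the direction $\sum v_kB_k$ is at most $C\epsilon^2\sum v_k^2$.

Let $u$ be a global minimizer and $G_k=\partial H/\partial\alpha_k$. Changing one coefficient raises the penalty by at most $(d+1)p_\infty$. Hence
$$tG_k+C\epsilon^2t^2+(d+1)p_\infty\ge0\quad\text{for all }t,$$
which gives $|G_k|\le C\epsilon$.

Let $y_j=\sup_{I_j}|u|$. Fix $K\ge1$ and call $I_j$ *small* if $y_j\le K$. Let $w$ be the sum of the terms $\alpha_kB_k$ whose support contains a small cell, and put
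$$\Sigma=\sum_{I_j\text{ small}}\min(y_j,1).$$
We compare $u$ with $u-w$, which vanishes on every small cell.

The coefficients active on $I_j$ are at most $Cy_j$ in absolute value. Therefore
$$H(u-w)-H(u)\le C(\epsilon K+\epsilon^2K^2)\Sigma .$$
Since $p(y)\ge\min(y,1)$ and all norms on polynomials of degree $d$ are equivalent,
$$P_j(u)\ge c\min(y_j,1). \tag{4}$$
So the penalty on the small cells falls by at least $c\Sigma$, with $c$ independent of $K$.

Now let $I_j$ be a cell that is not small. For large $K$ its cell penalty is already maximal. Its integral penalty can increase only on $\{|u|<a\}\cap I_j$. By Remez's inequality this set has measure at most $CK^{-1/d}$, so the increase is at most $CK^{-1/d}\min(\sup_{I_j}|w|,p_\infty)$. Here $\sup_{I_j}|w|$ is at most $C$ times the largest $y_i$ over small cells with $|i-j|\le d$. The increases therefore sum to at most $CK^{-1/d}\Sigma$.

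Minimality now gives
$$0\le\{C(\epsilon K+\epsilon^2K^2+K^{-1/d})-c\}\,\Sigma .$$
Choose $K$ large and then $c_0$ small. The factor in braces is negative, so $\Sigma=0$. ∎

### A.2 Proof of Theorem 2

**Lemma 1.** *There is an absolute $L$ such that, for each cell $I_j\subset[L,M-L]$, some quartic spline $v$ on $[0,M]$ satisfies $v=v'=0$ at $0$ and $M$, and*
$$\int_{I_i}v=\delta_{ij}\ \text{ for all }i,\qquad v>0\text{ on }I_j,\qquad\int_{[0,M]\setminus I_j}|v|\le0.86,\qquad|v|_1\le7.8 .$$

*Proof.* We first work on the whole line with $j=0$. Let $B_k$ have support $[k-2,k+3]$. Its integrals over its five cells are $(1,26,66,26,1)/120$.

The polynomial $z^4+26z^3+66z^2+26z+1$ has two roots in the unit disc. They satisfy $z+1/z=-13\pm\sqrt{105}$, and they are $z_1=-0.430575$ and $z_2=-0.043096$. By partial fractions, the Laurent coefficients of $120/(z^2+26z+66+26z^{-1}+z^{-2})$ on the unit circle are
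$$q_k=A_1z_1^{|k|}-A_2z_2^{|k|},\qquad A_i=\frac{60}{\sqrt{105}\,(z_i-1/z_i)},$$
with $A_1=3.09499$ and $A_2=0.25282$. Hence $\Lambda=\sum q_kB_k$ satisfies $\int_{I_i}\Lambda=\delta_{i0}$. The $q_k$ alternate in sign, so evaluation at $z=-1$ gives $\sum|q_k|=7.5$.

The splines $\nu_i=\sum_kz_i^kB_k$ have zero integral on every cell, and $\nu_i(x+1)=z_i\nu_i(x)$. The spline $\Lambda$ is symmetric about $1/2$ and equals $A_1\nu_1-A_2\nu_2$ on $[2,\infty)$. For $0\le t\le1$,
$$\begin{aligned}
\Lambda(t)&=0.6657+1.7661\,t(1-t)+1.1989\,t^2(1-t)^2,\\
\Lambda(1+t)&=0.6657-1.7661t-0.5672t^2+2.3978t^3-0.9650t^4,\\
24\nu_1(2+t)&=-1.7768+3.0723t+6.9921t^2-11.7109t^3+4.1883t^4,\\
24\nu_2(2+t)&=0.5463-3.4609t+6.2470t^2-4.5398t^3+1.1838t^4 .
\end{aligned}$$
The first polynomial is positive. Each of the others has one zero in $[0,1]$, near $0.398$, $0.418$ and $0.254$ respectively. Integrating on either side of these zeros shows that their $L^1$ norms are below $0.253$, $0.766$ and $0.12$. Thus
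$$\int_{\mathbb R\setminus I_0}|\Lambda|\le2\Big\{0.253+\frac{0.766A_1}{24(1-|z_1|)}+\frac{0.12A_2}{24(1-|z_2|)}\Big\}<0.856 .$$

Now restrict $\Lambda(\cdot-j)$ to $[0,M]$. Its values and slopes at both ends are $O(|z_1|^L)$. We remove them by adding a combination of $\nu_1$, $\nu_2$, $\nu_1(M-\cdot)$ and $\nu_2(M-\cdot)$.

The displayed polynomials show that the vectors $(\nu_i(0),\nu_i'(0))$, $i=1,2$, are independent. So the $4\times4$ system has a bounded inverse for large $M$. The correction changes no cell integral, and its norm $|\cdot|_1$ is $O(|z_1|^L)$. A large $L$ gives the lemma. ∎

*Proof of Theorem 2.* Let $I_j\subset[L,M-L]$ be a cell on which $u\ge0$ and $u\not\equiv0$. Let $\tau$ be the constant value of $u''''$ on it, and take $v$ from Lemma 1. Integration by parts gives
$$\int u''v''=\int u''''v=\tau .$$
Stationarity in the direction $-v$, together with (3) and $0\le p'\le1$, yields
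$$2\rho\tau+\int_{I_j}p'(u)\,v\le0.86+7.8\,\Theta\le0.99. \tag{5}$$
If in addition $u\le1$ on $I_j$, the integral in (5) equals $1$, and so
$$2\rho\tau\le-0.01. \tag{6}$$

Suppose that neither alternative of the theorem holds. Then there is an edge inside $[L,M-L]$. After a reflection and a change of sign if necessary, $u=\tau(x-j)^4/24$ on such a cell $I_j$, with $\tau>0$. By (5), $\tau\le1/(2\rho)\le24$. Hence $u\le1$ on $I_j$, and (6) contradicts $\tau>0$.

For the last assertion, suppose that $0<\sup_{I_j}|u|\le1$ and that $u$ does not change sign on $I_j$. Then (6) and $|\tau|\le C\sup_{I_j}|u|$ give $\sup_{I_j}|u|\ge c/\rho$. Take $c_1<\min(c,1/48)$. ∎

### A.3 Proof of Theorem 3

Here $B_k$ is the cubic B-spline with support $[k-2,k+2]$, and $p_\infty=2.35$. The Gram matrix of $B_{j-1},\dots,B_{j+2}$ on $I_j$ is
$$\frac1{5040}\begin{pmatrix}20&129&60&1\\129&1188&933&60\\60&933&1188&129\\1&60&129&20\end{pmatrix}.$$
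We use the test spline $v=B_1-(B_0+B_2)/10$, which is supported on $[-2,4]$. It satisfies
$$\|v\|_{-2}+\|v\|_{-1}=\|v\|_2+\|v\|_3=\frac{\sqrt{0.2}+\sqrt{6.08}}{\sqrt{5040}}<0.04104. \tag{7}$$
Throughout this subsection, a subscript on a norm is a cell index.

**Lemma 2.** *Let $u$ be a cubic spline that vanishes on $I_{-1}$. Then $\|u\|_1\ge4.2\|u\|_0$. If $u$ is also stationary for the cell penalty on a domain containing $[-2,4]$, and $0<\|u\|_0\le1$, then*
$$2\rho\Big|\int u''v''\Big|\ge0.192-0.042\max_{j=2,3}p'(\|u\|_j)-1.2\,\Theta. \tag{8}$$

*Proof.* On $[0,2]$ we have $u=\alpha_2B_2+\alpha_3B_3$. The Gram matrix gives
$$5040\|u\|_0^2=20\alpha_2^2,\qquad 5040\|u\|_1^2\ge(1188-129^2/20)\alpha_2^2,$$
which proves the first claim.

For the second, assume $\alpha_2>0$. The Gram matrix also gives
$$\frac{\langle u,v\rangle_0}{\|u\|_0}=\frac{121}{\sqrt{100800}},\qquad\Big\langle u,\,v-\frac{47}{20}B_3\Big\rangle_1=\frac{505.05\,\alpha_2}{5040}>0 .$$
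By the second relation and the Cauchy–Schwarz inequality, $\langle u,v\rangle_1/\|u\|_1\ge-47/\sqrt{100800}$. So in the direction $-v$, the penalty on $I_0\cup I_1$ falls at rate at least $74/\sqrt{100800}>0.23307$. Stationarity, (3) and (7) now give (8). ∎

*Proof of Theorem 3.* Suppose that the theorem fails for every $L$. After a translation and a reflection, we have global minimizers $u_L$ defined at least on $[-L,L]$, which vanish on $[-L,0]$ but not on $I_0$. Along a subsequence, their parameters converge to some $\rho\in[0.0003,0.001]$. Put $r=2-\sqrt3$.

**Step 1: passage to the limit.** Let $\tau_k$ be the jump of the third derivative at an interior knot $k$. Let $f$ be the cubic spline that equals $1$ at $k$, vanishes at the other knots, and has zero slope at both ends. Its coefficients are obtained from $\sqrt3(-r)^{|j-k|}$ by repeated even reflection at the ends, so $|f|_1\le C$. Since $\int u_L''f''=\tau_k$, stationarity in the directions $\pm f$ gives $|\tau_k|\le C$.

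A subsequence therefore converges locally to a cubic spline $u$ on $\mathbb R$ that has bounded jumps and vanishes on $(-\infty,0]$. By (3), no compactly supported spline perturbation of $u$ lowers $F$. Also $u\not\equiv0$, since otherwise (8) would give $0\ge0.15$ in the limit.

**Step 2: behavior far from the edge.** Call $I_j$ *saturated* if $\|u\|_j\ge a$. If $j\ge3$ and $I_j$ is not saturated, delete from $u$ all terms $\alpha_kB_k$ with $k<j$. This leaves $u$ unchanged beyond $j+1$. To the left of $j+1$ it leaves three terms, with coefficients $O(\|u\|_j)$. By minimality, the part of $F(u)$ coming from $[0,j+1]$ is at most $C\|u\|_j$.

If this held for infinitely many $j$, then $F(u)$ would be finite. We would get $\|u\|_j\to0$ and then $F(u)=0$, which is false. So there is a least $J\ge0$ such that all $I_j$ with $j\ge J$ are saturated.

For $k\ge J+2$, varying $\alpha_k$ cannot raise the penalty. Hence $\tau_{k-1}+4\tau_k+\tau_{k+1}=0$, and boundedness gives $\tau_k=O(r^k)$. It follows that
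$$u''(x)=\kappa+\sigma x+O(r^x),\qquad \sigma=\sum_k\tau_k .$$

Fix a smooth cutoff $\chi$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Adding $tR^3\sum_k\chi(k/R)B_k$ to $u$ changes the roughness term by at most $R^3\{2\rho\sigma t+Ct^2+o(1)\}$ as $R\to\infty$. It changes the penalty by $O(R)$. Since $t$ is arbitrary, $\sigma=0$.

**Step 3: a renormalized energy.** Let $\tilde u$ be a cubic spline that vanishes on some $(-\infty,-N]$, $N\ge1$, and has $\tilde u''=\kappa+O(r^x)$. Let $\delta_k$ be the coefficients of $\tilde u-u$. They are affine in $k$ up to $O(r^k)$.

Put $w=\sum_k\chi(k/R)\delta_kB_k$ for a large integer $R$. Then $u+w=\tilde u$ up to $R-1$. Beyond that point, $w''=O(1/R)$ on a set of length $O(R)$, and the penalty cannot rise. Since $\int w''=0$, we may subtract $\kappa$ from the second derivatives when comparing roughness. Letting $R\to\infty$, we find that
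$$\sum_{j\ge-N}\Big\{\rho\int_{I_j}(u''-\kappa)^2+P_j(u)-p_\infty\Big\}$$
does not decrease when $u$ is replaced by $\tilde u$.

The choices $\tilde u=u(\cdot\pm1)$ change this sum by $\mp(\rho\kappa^2-p_\infty)$. Hence $\rho\kappa^2=p_\infty$. Changing the sign of $u$ if necessary, we have
$$\kappa>48,\qquad 0.053<2\rho\kappa=\sqrt{9.4\rho}<0.097. \tag{9}$$

Put $g=u''/\kappa$ and $\pi_j=P_j(u)/p_\infty\in[0,1]$. Among all such competitors, $u$ minimizes
$$E=\sum_j\Big\{\int_{I_j}(g-1)^2-1+\pi_j\Big\}.$$
Among linear splines with $g(0)=0$, the integral $\int_0^\infty(g-1)^2$ has the unique minimizer $g^*(k)=1-(-r)^k$, with value $1/\sqrt{12}$. Extending $g^*$ by zero to the left gives a competitor, so $E(u)\le1/\sqrt{12}$.

**Step 4: $J\ge1$.** If $J=0$, then $E(u)=\int_0^\infty(g-1)^2$, so $g=g^*$. For any linear spline $g$, the integral $\int gB_k''$ is the second difference at $k$ of the sequence $\{g(k-1)+4g(k)+g(k+1)\}/6$. For $g^*$, this sequence is $0$ for $k<0$, $(1+r)/6$ for $k=0$, and $1$ for $k>0$. Hence $\int g^*v''<-0.846$.

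By (7) and (9), adding $tv$ with $t>0$ changes $F$ by at most
$$t(0.04104-0.846\times0.053)+O(t^2).$$
This is negative for small $t$, a contradiction.

**Step 5: $g$ is close to a smooth step.** Let $\Phi$ be $0$ to the left of $J-1$ and $1$ to the right of $J$, with $\Phi(J-1+t)=3t^2-2t^3$ in between. Then $\|\Phi\|_{J-1}^2=13/35$ and $\|\Phi''\|_{J-1}^2=12$. Using $\int_0^Jg=u'(J)/\kappa$ and integrating by parts on $I_{J-1}$, we obtain
$$E(u)=\int(g-\Phi)^2-\frac{13}{35}+\frac2\kappa\langle u,\Phi''\rangle_{J-1}+\sum_{0\le j<J}\pi_j .$$
Concavity of $p$ gives $\pi_{J-1}\ge\|u\|_{J-1}/a$. By (9), this dominates the inner product term. Therefore
$$\int(g-\Phi)^2+\sum_{0\le j<J-1}\pi_j\le\frac1{\sqrt{12}}+\frac{13}{35}<0.6602. \tag{10}$$
In particular, none of $I_0,\dots,I_{J-1}$ is saturated.

**Step 6: $\|u\|_0\ge1$ is impossible.** In this case $I_1$ is saturated by Lemma 2. So $J=1$, and
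$$1\le\|u\|_0=\kappa|g(1)|/\sqrt{252}<a .$$
Replace $g$ by $g+th$, where $h$ is the linear spline with $h(k)=0$ for $k\le0$ and $h(k)=(-r)^{k-1}$ for $k\ge1$. Bounding $\pi_j$ by $1$ for $j\ge1$ gives a $C^1$ upper bound for $E$ as a function of $t$. This bound is exact at $t=0$, so it has a minimum there.

On the side where $\|u\|_0$ increases, the second derivative of the bound is
$$2\int h^2-\frac{\kappa^2}{252(a-1)p_\infty}=\frac23+\frac2{\sqrt{12}}-\frac1{680.4\,\rho}<1.25-1.46<0 .$$
This contradicts the minimum.

**Step 7: $\|u\|_0<1$ is impossible.** In this case (8) applies to $u_L$ for large $L$. Passing to the limit gives
$$2\rho\kappa\Big|\int gv''\Big|\ge\begin{cases}0.192,&J\le2,\\0.150,&J\ge3.\end{cases} \tag{11}$$

The values of $v''$ at $0,\dots,4$ are $1.2,\,-2.2,\,1.2,\,-0.1,\,0$, so $\int_0^\infty(v'')^2=8.62/3$. Both $g$ and $\Phi$ vanish on $(-\infty,0]$. By (10) and the Cauchy–Schwarz inequality,
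$$\Big|\int(g-\Phi)v''\Big|<1.378 .$$
Direct integration gives $|\int\Phi v''|=0.59,\ 0.59,\ 0.095,\ 0.015$ for $J=1,2,3,4$, and $0$ for $J\ge5$.

By (9), the left side of (11) is less than $0.097\times1.968<0.191$ if $J\le2$. It is less than $0.097\times1.473<0.143$ if $J\ge3$. Both bounds contradict (11), and the proof is complete. ∎

### A.4 Proof of Theorem 4

We return to the original units, with $\|\cdot\|_2$ the norm of $L^2[0,1]$. Put
$$S=\{\beta\ne0\},\qquad\eta=p_\infty M\lambda^2\asymp\gamma,\qquad\|f\|_n^2=\frac1n\sum_i\Big(\int\tilde X_if\Big)^2 .$$
Conditions (C3) and (C4) imply $M\to\infty$ and $\lambda\to0$.

Let $f\mapsto f_M\in\mathcal S_{dM}$ be a local linear quasi-interpolant. It satisfies $\|(f-f_M)^{(i)}\|_2\le CM^{i-s}\|f^{(s)}\|_2$ for $i=0,2$ and $s=2,3$ (Schumaker, 2007, Chapter 6). By density of smooth functions, $\|\beta_M-\beta\|_2^2=o(M^{-4})=o(\gamma)$ and $\beta_M''\to\beta''$ in $L^2$. By locality and (C2), $P(\beta_M)\le\eta\{|S|+o(1)\}$.

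Projecting the errors onto a space of dimension at most $M+d$ shows that
$$\Big|\frac1n\sum_i\varepsilon_i\int\tilde X_if\Big|\le\zeta\|f\|_n\quad\text{for all }f\in\mathcal S_{dM},\qquad\zeta^2=O_P(M/n)=o_P(\gamma).$$
The inequality $Q(\hat\beta)\le Q(\beta_M)$ therefore gives
$$\tfrac12\|\hat\beta-\beta\|_n^2+\gamma\|\hat\beta''\|_2^2+P(\hat\beta)\le\gamma\|\beta''\|_2^2+\eta|S|+o_P(\gamma). \tag{12}$$
Consequently,
$$\Theta(\hat\beta)\le\frac{2s_X(\zeta+\|\hat\beta-\beta\|_n)}{M\lambda}=O_P(M^{-1/2}).$$

The embedding $H^2\subset C[0,1]$ is compact and $\Gamma$ is injective. So for each $\delta>0$ there is $C_\delta$ such that
$$\|f\|_\infty\le\delta\|f''\|_2+C_\delta\langle\Gamma f,f\rangle^{1/2},\qquad f\in H^2 .$$
The sample covariance converges to $\Gamma$ in operator norm. With probability tending to one, the same inequality therefore holds with $\|f\|_n$ in the last term and doubled constants. This makes $Q$ coercive, so a minimizer exists. Combined with (12), it also gives $\|\hat\beta-\beta\|_\infty=o_P(1)$.

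Uniform convergence has three consequences:

- $|\{|\hat\beta|\le\lambda\}\cap S|=o_P(1)$.
- $\|\hat\beta''\|_2^2\ge\|\beta''\|_2^2-o_P(1)$, by lower semicontinuity.
- The cells contained in $S$ contribute at least $\eta\{|S|-o_P(1)\}$ to $P(\hat\beta)$.

By (12), the cells meeting $N(\beta)$ then carry total penalty $o_P(M\lambda^2)$. By (4), for each fixed $\delta>0$,
$$|\hat\beta|\le\delta\lambda\ \text{ on all but }o_P(M)\text{ of the cells meeting }N(\beta). \tag{13}$$
This proves the general assertions.

Part (i) follows from (13) and Theorem 1. With probability tending to one, $\hat\beta\not\equiv0$ on $D_L$. So part (ii) follows from Theorem 2 and (13).

For part (iii), Theorem 3 places every null cell of $\hat\beta$ in $D_L$ within $L$ cells of an edge. By (8), there is a fixed $\delta>0$ such that every edge in $D_L$ lies within four cells of a cell with $\sup|\hat\beta|>\delta\lambda$. By (13), all but $o_P(M)$ of these cells are contained in $S$. By (C2), the part of $N(\beta)$ within $O(1/M)$ of $S$ has measure $o(1)$. Hence $|N(\hat\beta)\cap N(\beta)|=o_P(1)$. We have already shown that $|N(\hat\beta)\cap S|=o_P(1)$. ∎

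## References

Alt, H. W. and Caffarelli, L. A. (1981). Existence and regularity for a minimum problem with free boundary. *J. Reine Angew. Math.* 325, 105–144.

Benyamini, Y., Kroó, A. and Pinkus, A. (2012). $L^1$-approximation and finding solutions with small support. *Constr. Approx.* 36, 399–431.

Cardot, H., Ferraty, F. and Sarda, P. (2003). Spline estimators for the functional linear model. *Statist. Sinica* 13, 571–591.

Centofanti, F., Fontana, M., Lepore, A. and Vantini, S. (2020). Smooth lasso estimator for the function-on-function linear regression model. arXiv:2007.00529.

Chen, X., Xu, F. and Ye, Y. (2010). Lower bound theory of nonzero entries in solutions of $\ell_2$-$\ell_p$ minimization. *SIAM J. Sci. Comput.* 32, 2832–2852.

Fan, J. and Li, R. (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. *J. Amer. Statist. Assoc.* 96, 1348–1360.

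Houston, P., Roggendorf, S. and van der Zee, K. G. (2022). Gibbs phenomena for $L^q$-best approximation in finite element spaces. *ESAIM Math. Model. Numer. Anal.* 56, 177–211.

James, G. M., Wang, J. and Zhu, J. (2009). Functional linear regression that's interpretable. *Ann. Statist.* 37, 2083–2108.

Jenatton, R., Audibert, J.-Y. and Bach, F. (2011). Structured variable selection with sparsity-inducing norms. *J. Mach. Learn. Res.* 12, 2777–2824.

Liang, W., Zhang, Q. and Ma, S. (2023). Locally sparse quantile estimation for a partially functional interaction model. arXiv:2301.03705.

Lin, Z., Cao, J., Wang, L. and Wang, H. (2015). A smooth and locally sparse estimator for functional linear regression via functional SCAD penalty. arXiv:1510.08547.

Nikolova, M. (2005). Analysis of the recovery of edges in images and signals by minimizing nonconvex regularized least-squares. *Multiscale Model. Simul.* 4, 960–991.

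Schoenberg, I. J. (1973). *Cardinal Spline Interpolation.* SIAM.

Schumaker, L. L. (2007). *Spline Functions: Basic Theory*, 3rd ed. Cambridge University Press.

Zhong, R., Zhang, C. and Zhang, J. (2022). Locally sparse estimator of generalized varying coefficient model for asynchronous longitudinal data. arXiv:2206.04315.

Zhou, J., Wang, N.-Y. and Wang, N. (2013). Functional linear model with zero-value coefficient function at sub-regions. *Statist. Sinica* 23, 25–50.
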